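# Ranking from Sparse Pairwise Preferences: The Sample Complexity of Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many randomly sampled noisy comparisons are needed to rank $n$ items when preferences may contain cycles. Rajkumar, Ghoshal, Lim and Agarwal (2015) gave algorithms that place tournament solution sets at the top, with guarantees that begin only after every pair has been compared many times. We determine what is possible when almost all pairs go unobserved.

Suppose every preference probability is at least $\gamma$ away from $\frac12$, and let $E_k$ be the error of the best degree-$k$ polynomial approximation to the step function outside this margin. Whenever the sample size satisfies $n^{2-1/k}\ll m\ll n^{2-1/(k+1)}$, the minimax pairwise disagreement regret tends to exactly $E_k$. Ranking the Copeland set at the top follows the same staircase, with thresholds $2E_k$. For both goals, and for the Markov set when every item loses to a fixed fraction of the others, the exponent of $n$ in the sample complexity is $2-(1+o(1))\operatorname{artanh}(2\gamma)/\ln(1/\epsilon)$ as the tolerance $\epsilon$ tends to zero.

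In contrast, cycles add nothing to the cost of finding the item with the highest Rank Centrality score. We prove a minimax optimal entrywise bound for Rank Centrality that holds for every preference matrix.

## 1. Introduction

Much is known about ranking from a small random sample of comparisons when preferences are acyclic. Under a Bradley–Terry–Luce (BTL) model with bounded weights, $O(n\log n)$ comparisons locate well-separated top items (Chen et al., 2019). Under any acyclic model with a margin, $O(n)$ comparisons order all but a small fraction of the pairs correctly (Mao et al., 2018).

For cyclic preferences, Rajkumar et al. (2015) proposed asking that a tournament solution set, such as the Copeland or Markov set, be ranked at the top. Their algorithms push each empirical preference towards 0 or 1 and then score the resulting matrix. This step is ineffective on sparse data. With $o(n^2)$ comparisons, nearly every observed pair is observed once, so its empirical preference is already 0 or 1. They left open the choice of better complexity parameters.

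In this paper we give upper and lower bounds for their model with uniformly sampled pairs (see Table 1). The quadratic barrier can be broken, but only by a power of $n$ that is set by a classical problem in approximation theory. The learning curve is a staircase, flat except near the sample sizes $n,\ n^{5/3},\ n^{9/5},\ n^{13/7},\dots$

The analysis of Markov sets rests on a conditioning lemma that holds for all preference matrices. We also use it to remove the BTL and bounded-weight assumptions from the entrywise theory of the Rank Centrality (RC) algorithm.

**Table 1.** Numbers of comparisons. The first three rows have fixed $\gamma,\epsilon$ and $n\to\infty$, and the $o(1)$ is as $\epsilon\to0$. The last row is at confidence $1-1/n$. Notation is in Section 2.

| Goal | Earlier bound | This paper |
|---|---|---|
| Pairwise disagreement regret $\epsilon$, where $E_k<\epsilon<E_{k-1}$ | $O(n^2\log n)$ | $\Theta(n^{2-1/k})$ |
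| Copeland set at top, gap $\epsilon n$, where $2E_k<\epsilon<2E_{k-1}$ | $O(n^2\log n)$ | $n^{2-1/k}$, up to $O((\log n)^{1/k})$ |
| Markov set at top, relative gap $\epsilon$, $\ell(\mathbf H)\ge\alpha n$ | $O(n^2\log n)$ | $n^{2-(1+o(1))\operatorname{artanh}(2\gamma)/\ln(1/\epsilon)}$ |
| Highest RC score at top, relative gap $\epsilon$ | $\Theta(n\log n/\epsilon^2)$ for bounded BTL | $\Theta\big(n^2\log n/(\ell(\mathbf P)\epsilon^2)\big)$, with no model |

## 2. Preliminaries and Background

### 2.1. Problem Setup

A *preference matrix* is a matrix $\mathbf P\in[0,1]^{n\times n}$ with $p_{ii}=0$ and $p_{ij}+p_{ji}=1$ for $i\ne j$. Here $p_{ij}$ is the probability that $j$ beats $i$. The sample consists of $m$ independent comparisons, each of a uniformly random pair. Put
$$N=\tbinom n2,\qquad \rho=m/N .$$
Let $\widehat p_{ij}$ be the fraction of the comparisons of $\{i,j\}$ won by $j$, or $0$ if there were none. The *majority tournament* $\mathbf H$ has entries $h_{ij}=\chi(p_{ij})$, where $\chi(p)=\mathbf 1(p>\frac12)$.

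For a real matrix $\mathbf X$ with zero diagonal and a permutation $\sigma$, define
$$d_i(\mathbf X)=\sum_j x_{ij},\qquad Q(\mathbf X)=\mathbf X-\operatorname{diag}(d(\mathbf X)),\qquad c_{\mathbf X}(\sigma)=\sum_{\sigma(i)<\sigma(j)}x_{ij}.$$
A *stationary vector* of $\mathbf X$ is a probability row vector $\pi$ with $\pi Q(\mathbf X)=0$. A preference matrix has exactly one (Lemma 7), which we denote by $\pi(\mathbf P)$. The RC algorithm sorts the items by a stationary vector of $\widehat{\mathbf P}$.

### 2.2. Measuring Ranking Performance

**Pairwise Disagreement.** The pairwise disagreement (PD) error of $\sigma$ is $c_{\mathbf H}(\sigma)$. Its *regret* is $\big(c_{\mathbf H}(\sigma)-\min_\tau c_{\mathbf H}(\tau)\big)/N$.

**Copeland and Markov Sets.** These are $\mathrm{CO}(\mathbf P)=\operatorname{argmin}_i d_i(\mathbf H)$ and $\mathrm{MA}(\mathbf P)=\operatorname{argmax}_i\pi_i(\mathbf H)$. A set is *ranked at the top* if its members precede all other items.

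### 2.3. Conditions on the Preference Matrix

Let $I_\gamma=[0,\frac12-\gamma]\cup[\frac12+\gamma,1]$, and let $\mathcal P_n^\gamma$ be the set of preference matrices with off-diagonal entries in $I_\gamma$. Define
$$\ell(\mathbf P)=1+\min_i d_i(\mathbf P).$$
Thus $\ell(\mathbf H)-1$ is the number of losses of a Copeland winner.

Let $R(n,m)$ be the minimax expected regret over $\mathcal P_n^\gamma$, allowing randomized algorithms. We consider three sample complexities.

- $m_{\rm PD}$ is the least $m$ with $R(n,m)\le\epsilon$.
- $m_{\rm CO}$ is the least $m$ for which some algorithm ranks $\mathrm{CO}(\mathbf P)$ at the top with probability at least $2/3$, for all $\mathbf P\in\mathcal P_n^\gamma$ in which every $j\notin \mathrm{CO}(\mathbf P)$ has $d_j(\mathbf H)\ge\min_i d_i(\mathbf H)+\epsilon n$.
- $m_{\rm MA}$ is defined likewise for $\mathrm{MA}(\mathbf P)$, over all $\mathbf P\in\mathcal P_n^\gamma$ in which $\ell(\mathbf H)\ge\alpha n$ and every $j\notin\mathrm{MA}(\mathbf P)$ has $\pi_j(\mathbf H)\le(1-\epsilon)\pi_{\max}(\mathbf H)$.

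The last definition needs some lower bound on $\ell(\mathbf H)$. Two transitive tournaments with their first two items exchanged differ on one pair only, and telling them apart takes $\Omega(n^2)$ comparisons. The same example rules out subquadratic bounds for Condorcet winners and top cycles.

Finally, define
$$E_k=\min_{\deg\psi\le k}\ \max_{p\in I_\gamma}|\psi(p)-\chi(p)| .$$
By symmetrizing, we may choose a minimizer $\psi_k$ with $\psi_k(p)+\psi_k(1-p)=1$. Hence $E_0=\frac12$ and $E_{2j}=E_{2j-1}$ for $j\ge1$.

In Sections 4–6, the parameters $\gamma,\epsilon\in(0,\frac12)$ and $\alpha\in(0,\frac14]$ are fixed and known, and $n\to\infty$. Constants there may depend on these parameters and on $k$.

## 3. Related Work and Existing Results

For uniform sampling, Theorems 5 and 7 of Rajkumar et al. (2015) read as follows.

**Theorem 1** (Solution sets from dense samples). *For $\mathbf P\in\mathcal P_n^\gamma$, the Matrix Copeland and Unweighted Markov algorithms rank $\mathrm{CO}(\mathbf P)$ and $\mathrm{MA}(\mathbf P)$, respectively, at the top with probability $1-\delta$ from $O(n^4\gamma^{-2}\ln(n/\delta))$ comparisons.*

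A direct Chernoff bound lowers $n^4$ to $n^2$ by recovering all of $\mathbf H$; see Rowland et al. (2019, Theorem 3.2) for an analogous bound. Without a gap, these sets require $\Omega(n^2)$ queries even from an active, noiseless algorithm (Maiti & Dey, 2016). Beretta et al. (2021) parametrize the active search for a Copeland winner by its number of losses. Shah & Wainwright (2018) give assumption-free passive bounds for the scores $\sum_jp_{ji}$, which are linear in $\mathbf P$ and can disagree with $\mathbf H$.

RC is due to Negahban et al. (2017). Chen et al. (2019) proved its entrywise optimality for BTL models with bounded weight ratio $\kappa$. Lee et al. (2026) and Yang & Ma (2026) treat more general comparison graphs, still under BTL. Makur & Singh (2024) give $\ell_2$ bounds outside BTL, assuming expansion and a bounded ratio $\pi_{\max}/\pi_{\min}$. Fischer et al. (2011) proved polynomial mixing for the Markov chain of a tournament.

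The duality between polynomial approximation and moment matching is a standard tool in functional estimation (Lepski et al., 1999; Wu & Yang, 2016). Raskhodnikova et al. (2009) combined moment matching with the scarcity of $k$-fold collisions. Tian et al. (2017) estimate moments of populations of coins, and Lee & Valiant (2021) estimate the fraction of positively biased coins adaptively. We borrow these ideas on polynomials and moments, together with the following result.

**Theorem 2** (Eremenko & Yuditskii, 2007). *For $0<a<1$, let $L_j(a)$ be the error of the best uniform approximation of $\operatorname{sgn}x$ on $[-1,-a]\cup[a,1]$ by polynomials of degree at most $2j+1$. Then*
$$\lim_{j\to\infty}\sqrt j\Big(\frac{1+a}{1-a}\Big)^jL_j(a)=\frac{1-a}{\sqrt{\pi a}} .$$

Since $E_{2j+1}=L_j(2\gamma)/2$, it follows that
$$\ln(1/E_k)=(1+o(1))\,k\operatorname{artanh}(2\gamma)\qquad(k\to\infty).\tag{1}$$

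## 4. Limits on All Algorithms Under Cyclic Preferences

A pair compared fewer than $k$ times reveals only the first $k-1$ moments of a prior on $p_{ij}$. A bias of up to $E_{k-1}$ in the direction of the majority can hide behind these moments.

**Lemma 3** (Hidden bias). *Let $k\ge1$ and $0\le b\le E_{k-1}$. There is a probability measure $\nu$ on $I_\gamma$ with $\nu(p>\frac12)=\frac12-b$ whose first $k-1$ moments equal those of its reflection $\bar\nu$ under $p\mapsto1-p$.*

A given item belongs to a pair compared $k$ times with probability at most $n\rho^k$. This is small until $m$ reaches order $n^{2-1/k}$.

**Theorem 4** (Sparse samples cannot resolve a hidden bias). *Let $k\ge1$.*

*(a) For all $n$ and $m$, $\ R(n,m)\ge E_{k-1}-n\rho^k-\rho/2$.*

*(b) If $\epsilon<2E_{k-1}$, then $m_{\rm CO}=\Omega(n^{2-1/k})$.*

*(c) If $\epsilon<2E_{k-1}$, then $m_{\rm MA}=\Omega(n^{2-1/k})$.*

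The next two sections give the corresponding algorithms. All proofs are in the appendix.

## 5. Minimizing PD Regret and Recovering Copeland Sets at the Top

Our algorithms discard every pair seen fewer than $k$ times and use the rest to estimate $\psi_k(p_{ij})$ without bias.

To form $T$ batches, draw $T$ independent $\mathrm{Poisson}(m/2T)$ sizes and take consecutive blocks of the sample. If the sizes add up to more than $m$, output any ranking. Write $\psi_k(p)=\sum_{r=0}^ka_rp^r$ and $q=\Pr[\mathrm{Poisson}(\rho/2T)\ge k]$. Suppose a pair $i<j$ occurs at least $k$ times in a batch, and let $y_1,\dots,y_k$ indicate wins of $j$ in its first $k$ comparisons. Set
$$x_{ij}=\frac1q\sum_{r=0}^k a_r\,y_1\cdots y_r,\qquad x_{ji}=\frac1q-x_{ij},\tag{2}$$
and set all other entries to zero. The matrix $\mathbf X$ can have negative entries.

Minimizing $c_{\mathbf X}$ guarantees regret about $2E_k$. Reaching $E_k$ requires hedging against the approximation error. Let $K(\sigma,\tau)$ count the pairs that $\sigma$ and $\tau$ order differently.

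> **Algorithm 1: Hedged Polynomial Ranking**
> - Form $\mathbf X$ by (2), with $T=1$.
> - Find a distribution $\mu$ on permutations that minimizes $\max_\tau\mathbb E_{\sigma\sim\mu}\big[c_{\mathbf X}(\sigma)-c_{\mathbf X}(\tau)+2E_kK(\sigma,\tau)\big]$.
>
> **Output:** $\sigma\sim\mu$.

**Theorem 5** (Hedged Polynomial Ranking attains the minimax regret). *Let $k\ge1$ and $\epsilon>E_k$. There is a constant $C$ such that, for large $n$ and $m\ge Cn^{2-1/k}$, Algorithm 1 has expected regret at most $\epsilon$ on every $\mathbf P\in\mathcal P_n^\gamma$. Consequently,*
$$m_{\rm PD}=\Theta(n^{2-1/k})\quad\text{if }E_k<\epsilon<E_{k-1},$$
$$R(n,m)\to E_k\quad\text{if }n^{2-1/k}\ll m\ll n^{2-1/(k+1)}.$$

**Example 1** (The learning curve has plateaus). Let $\gamma=\frac14$. Then $E_1=E_2=\frac16$ and $E_3=E_4\approx0.043$. The minimax regret tends to $\frac16$ whether $m=n\log n$ or $m=n^{1.6}$. It falls to about $0.043$ once $m\gg n^{5/3}$, and stays there while $m\ll n^{9/5}$.

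We do not claim that Algorithm 1 is computationally efficient. The next two algorithms run in time nearly linear in $m+n$.

> **Algorithm 2: Polynomial Copeland**
> - Form $\mathbf X$ by (2), with $T=1$.
>
> **Output:** the items in increasing order of $d_i(\mathbf X)$.

**Theorem 6** (Polynomial Copeland ranks the Copeland set at the top). *Let $k\ge1$ and $\epsilon>2E_k$. There is a constant $C$ such that, for $\mathbf P\in\mathcal P_n^\gamma$ and $m\ge Cn^{2-1/k}(\ln n)^{1/k}$, with probability $1-o(1)$ Algorithm 2 ranks $i$ above $j$ whenever $d_j(\mathbf H)\ge d_i(\mathbf H)+\epsilon n$. Consequently, if $2E_k<\epsilon<2E_{k-1}$, then*
$$\Omega(n^{2-1/k})\le m_{\rm CO}\le O\big(n^{2-1/k}(\ln n)^{1/k}\big).$$

## 6. Recovering Markov Sets at the Top

### 6.1. Conditioning of the Markov Chain

The chain of a preference matrix may be irreversible or reducible, and its stationary probabilities may be exponentially small. Nevertheless, the single number $\ell$ controls its sensitivity.

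**Lemma 7** (Conditioning). *Let $\mathbf P$ be any preference matrix, and write $Q=Q(\mathbf P)$, $D_i=1+d_i(\mathbf P)$ and $\ell=\ell(\mathbf P)$.*

*(a) If $\sum_ix_i=0$, then $\|x\|_1\le3\|xQ\|_1/\ell$. In particular, the stationary vector $\pi$ is unique.*

*(b) $\pi_i\le1/D_i$ for all $i$, and $\frac1{2\ell}\le\pi_{\max}\le\frac1\ell$.*

*(c) For each $f\in[0,1]^n$ there is $g\in[0,3/\ell]^n$ with $(Qg)_i=\pi f-f_i$ for all $i$.*

*(d) If $\sum_ix_i=1$, then $\|x-\pi\|_\infty\le3n\|xQ\|_\infty/\ell^2$.*

### 6.2. Polynomial Markov Algorithm

The signed matrix $\mathbf X$ does not define a Markov chain. We therefore average a bounded number of power iterations, each on a fresh batch.

> **Algorithm 3: Polynomial Markov**
> - With $T=\lceil49/(\alpha^2\epsilon)\rceil$, form $\mathbf X^0,\dots,\mathbf X^{T-1}$ by (2).
> - Let $v^0$ be uniform, and let $v^{t+1}=v^t+\frac1nv^tQ(\mathbf X^t)$.
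>
> **Output:** the items in decreasing order of $\bar v=\frac1T\sum_{t<T}v^t$.

**Theorem 8** (Polynomial Markov ranks the Markov set at the top). *Let $E_k\le\alpha^3\epsilon/400$. There is a constant $C$ such that, if $\mathbf P\in\mathcal P_n^\gamma$, $\ell(\mathbf H)\ge\alpha n$ and $m\ge Cn^{2-1/k}(\ln n)^{1/k}$, then with probability $1-o(1)$*
$$\|\bar v-\pi(\mathbf H)\|_\infty<\tfrac\epsilon2\,\pi_{\max}(\mathbf H).$$
*Hence $m_{\rm MA}=O(n^{2-1/k}(\ln n)^{1/k})$.*

The thresholds on $E_k$ in Theorems 4, 5, 6 and 8 are all constant multiples of $\epsilon$. By (1), each is crossed at a degree $k=(1+o(1))\ln(1/\epsilon)/\operatorname{artanh}(2\gamma)$. This gives the following.

**Corollary 9** (One exponent for all three goals). *Fix $\gamma$ and $\alpha$, and let $m_*$ be any of $m_{\rm PD},m_{\rm CO},m_{\rm MA}$. The lower and upper limits of $\ln m_*/\ln n$ as $n\to\infty$ are both*
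$$2-(1+o(1))\frac{\operatorname{artanh}(2\gamma)}{\ln(1/\epsilon)}\qquad\text{as }\epsilon\to0.$$

## 7. Performance of the RC Algorithm Under Arbitrary Preferences

The barriers above concern $\mathbf H$. For the weighted scores $\pi(\mathbf P)$ there is no such barrier, and the unmodified RC algorithm is optimal. The results of this section need no margin and are non-asymptotic.

**Theorem 10** (RC is entrywise accurate for every $\mathbf P$). *There is an absolute constant $C$ with the following property. Let $\mathbf P$ be any preference matrix on $n\ge2$ items, and let $\epsilon,\delta\in(0,1]$. If*
$$m\ge\frac{Cn^2}{\ell(\mathbf P)\,\epsilon^2}\ln\frac n\delta,$$
*then with probability at least $1-\delta$, every stationary vector $\widehat\pi$ of $\widehat{\mathbf P}$ satisfies*
$$|\widehat\pi_i-\pi_i(\mathbf P)|\le\frac{\epsilon}{1+d_i(\mathbf P)}\le2\epsilon\,\pi_{\max}(\mathbf P)\qquad\text{for all }i.$$

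Taking $\epsilon/5$ in place of $\epsilon$, RC correctly orders all pairs whose scores differ by at least $\epsilon\pi_{\max}$. For $\delta\le1/n$, the sample size cannot be improved by more than a constant factor.

**Theorem 11** (No algorithm does better, even under BTL). *Let $1\le\ell_0\le n/5$, $0<\epsilon\le\frac12$ and $0<\delta<\frac14$. Suppose an algorithm ranks the highest-scoring item first with probability at least $1-\delta$, for every BTL matrix with $\ell(\mathbf P)\ge\ell_0$ whose other scores are at most $(1-\epsilon)\pi_{\max}$. Then*
$$m\ge \frac{N}{24\,\ell_0\epsilon^2}\ln\frac1{4\delta}.$$

**Remark** (Two special cases). Under BTL with weights $w$ we have $\pi\propto w$. Theorem 10 then needs $O\big(\frac{w_{\max}}{w_{\rm avg}}\,n\epsilon^{-2}\ln\frac n\delta\big)$ comparisons, however small the least weight is. If comparisons are noiseless, then $\mathbf P=\mathbf H$, and RC ranks the Markov set of Section 2.3 at the top from $O(n\log n)$ comparisons. Noise is therefore essential to Theorem 4(c).

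The proof of Theorem 10 uses the leave-one-out idea of Chen et al. (2019). Their perturbation bound relies on reversibility and loses powers of $\pi_{\max}/\pi_{\min}$. We instead bound hitting probabilities of the empirical chain over successively doubled time horizons. This induction is modelled on the proofs of local laws for random matrices (Erdős et al., 2009).

## 8. Conclusion

When comparisons are noisy, cyclic and uniformly sampled, the cost of ranking is governed by polynomial approximation of the step function. We found the exact thresholds for PD regret and the Copeland set, and the asymptotic exponent for the Markov set. RC scores avoid this cost, and their complexity parameter is $\ell(\mathbf P)$.

Three gaps remain. The Markov thresholds are located only up to a factor depending on $\alpha$, the Copeland bounds differ by $(\log n)^{1/k}$, and we have not shown that regret $E_k$ is attainable in polynomial time.

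## Appendix A. Proofs for Section 4

### Proof of Lemma 3

The function $\chi$ is continuous on $I_\gamma$ and is not a polynomial there. By the Hahn–Banach and Riesz theorems, some signed measure of total variation 1 on $I_\gamma$ annihilates polynomials of degree below $k$ and gives $\chi$ the integral $E_{k-1}$.

This measure annihilates constants, so it equals $(\nu_+-\nu_-)/2$ for probability measures $\nu_\pm$. These share their first $k-1$ moments, and so do their reflections. Hence $\nu^*=(\nu_-+\bar\nu_+)/2$ shares these moments with its own reflection. Moreover,
$$\textstyle\int\chi\,d\nu^*=\frac12\big(\int\chi\,d\nu_-+1-\int\chi\,d\nu_+\big)=\frac12-E_{k-1}.$$
Mixing $\nu^*$ with its reflection gives every smaller $b$. ∎

### Proof of Theorem 4

The outcomes of fewer than $k$ comparisons of a pair have the same law whether its parameter is drawn from $\nu$, from $\bar\nu$, or from $\nu_0=(\nu+\bar\nu)/2$. Call an item *exposed* if it lies in a pair sampled at least $k$ times. A given item is exposed with probability at most $n\binom mkN^{-k}\le n\rho^k$.

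**(a)** Take $b=E_{k-1}$. Draw a uniform permutation $\tau$, and independently draw $p_{ij}\sim\nu$ for each pair with $\tau(i)<\tau(j)$. Then $\mathbb E\,c_{\mathbf H}(\tau)=(\frac12-b)N$.

The likelihood of the data depends on $\tau$ only through the relative order of the exposed items. If $i$ and $j$ are unexposed, exchanging their positions preserves this likelihood. Their two orders are therefore equally likely given the data.

If in addition $\{i,j\}$ is unsampled, then $h_{ij}$ is a fair bit given the data, and any algorithm errs on this pair with probability $\frac12$. The expected PD error is thus at least $\frac12(1-2n\rho^k-\rho)N$. Subtracting $(\frac12-b)N$ proves (a).

**(b)** Choose $b$ with $\epsilon/2<b<\min(E_{k-1},\frac14)$. Set aside at most three items that lose surely to all the rest. We may then assume that the items are $u$, $u'$ and two groups $V_1,V_2$, each of odd size $r$.

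Choose $w\in\{u,u'\}$ uniformly, and let $w'$ be the other one. For $j\in V_1\cup V_2$, independently draw $p_{wj}\sim\nu$ and put $p_{w'j}=1-p_{wj}$. In $\mathbf H$, each such $j$ beats exactly one of $w,w'$. The number $W$ of these items beaten by $w$ has law $\mathrm{Bin}(2r,\frac12+b)$.

All remaining comparisons are deterministic:

- $w$ beats $w'$.
- Each of $V_1,V_2$ is a regular tournament.
- Each item of $V_1$ beats exactly $t$ items of $V_2$, in a circulant pattern, where $t=W-\frac{r-1}2$ is clipped to $[0,r]$.

Since $b<\frac14$, with probability $1-o(1)$ no clipping occurs. Then the items of $V_1\cup\{w\}$ have $W+1$ wins each, and those of $V_2\cup\{w'\}$ have $2r-W$ wins each. With probability $1-o(1)$ the difference is $(2b+o(1))n>\epsilon n$. An algorithm as in the definition of $m_{\rm CO}$ therefore identifies $w$ with probability at least $\frac23-o(1)$.

Now condition on the sampled pairs. Except with probability $\rho+n(2\rho)^k$, the pair $\{u,u'\}$ is unsampled, and for each $j$ the pairs $\{u,j\},\{u',j\}$ together occur fewer than $k$ times. Assume this holds.

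Let $Y$ be the outcomes on the pairs $\{u,j\},\{u',j\}$. Up to known flips, they are tosses of coins with biases $p_{uj}$, whose law is $\nu$ or $\bar\nu$. So the law of $Y$ does not depend on $w$. The data are a fixed function of $(Y,W)$.

Let $J$ be the set of items $j$ that appear in $Y$, and split $W=W_J+W'$ accordingly. The binomial $W'$ is independent of $(Y,W_J)$. If $|J|\le r$, shifting $W'$ by an integer $a$ changes its law by $O(|a|/\sqrt n)$ in total variation, by unimodality. Replacing $W_J$ with an independent copy therefore changes the law of $(Y,W)$ by $O(\sqrt{|J|/n})$. This bound is trivial if $|J|>r$. After the replacement, the law does not depend on $w$.

Since $\mathbb E|J|\le2\rho n$, any algorithm identifies $w$ with probability at most $\frac12+\rho+n(2\rho)^k+O(\sqrt\rho)$. This is below $0.6$ for large $n$ if $m\le cn^{2-1/k}$ with $c$ small.

**(c)** Take $b=\epsilon/2<\frac14$. Choose an item $w$ uniformly. Draw $p_{wj}\sim\nu$ for $j\ne w$, and draw all other pairs from $\nu_0$, independently.

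By Hoeffding's inequality, with probability $1-o(1)$ we have $d_w(\mathbf H)=(\frac12-b+o(1))n$ and $d_j(\mathbf H)=(\frac12+o(1))n$ for all $j\ne w$. In particular, $\ell(\mathbf H)\ge n/4\ge\alpha n$.

Let $x$ be the probability vector proportional to $a=\frac{1/2+b}{1/2-b}$ at $w$ and to $1$ elsewhere. The degree estimates give $\|xQ(\mathbf H)\|_\infty=o(1)$. By Lemma 7(d), $\|x-\pi(\mathbf H)\|_\infty=o(1/n)$. Since $1/a<1-\epsilon$, the matrix belongs to the class defining $m_{\rm MA}$, and its Markov set is $\{w\}$.

Given the sampled pairs, the data have the same law for all unexposed values of $w$. Any algorithm thus ranks $w$ first with probability at most $n\rho^k+1/n$. This is below $\frac12$ for large $n$ if $m\le cn^{2-1/k}$ with $c$ small. ∎

## Appendix B. Proofs for Sections 5 and 6

The batch sizes add up to more than $m$ with probability $o(1)$. We may therefore analyze ideal Poisson batches, in which different pairs and different batches are independent.

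Put $A=1+\sum_r|a_r|$. Then $\mathbb E x_{ij}=\psi_k(p_{ij})$ for $i\ne j$. The two entries of a pair are bounded by $A/q$ in absolute value and vanish outside an event of probability $q$. For a sum $S$ of at most $M$ independent terms with these last two properties, Bernstein's inequality gives
$$\Pr\big[|S-\mathbb ES|>\eta M\big]\le2\exp\big(-\eta^2Mq/(4A^2)\big)\qquad(0<\eta\le1).\tag{3}$$
Also $q\ge\min(\rho/2T,1)^k/(e\,k!)$. By choosing $C$ large, we can thus make $qn$ exceed any given constant in Theorem 5, and any given multiple of $\ln n$ in Theorems 6 and 8.

### Proof of Theorem 5

Fix $\eta>0$ with $E_k+2\eta<\epsilon$. We first show that, with probability $1-o(1)$,
$$|c_{\mathbf X}(\sigma)-\mathbb E c_{\mathbf X}(\sigma)|\le\eta N\qquad\text{for all }\sigma.\tag{4}$$

Cut $\sigma$ into $B=\lceil4A/\eta\rceil$ consecutive blocks of size at most $\lceil n/B\rceil$. At most $B^n$ ordered partitions arise, and each has at most $N/B$ pairs inside blocks. Two sums depend only on the partition:

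- the part $S_1$ of $c_{\mathbf X}(\sigma)$ that comes from pairs in different blocks;
- the sum $S_2$ of $\max(|x_{ij}|,|x_{ji}|)$ over pairs inside blocks.

We have $|c_{\mathbf X}(\sigma)-S_1|\le S_2$ and $\mathbb ES_2\le AN/B\le\eta N/4$. Apply (3) with $M=N$ and take a union bound. Once $qn$ is a large enough constant, with probability $1-o(1)$ both sums are within $\eta N/4$ of their means for all partitions. This proves (4).

Next, the minimum in Algorithm 1 is at most $E_kN$, whatever $\mathbf X$ is. By the minimax theorem, it suffices to respond to a given distribution of $\tau$. Draw $\sigma$ independently from that same distribution. The two costs cancel in expectation, and each pair is ordered differently with probability at most $\frac12$. The expected payoff is thus at most $E_kN$.

Let $\tau$ minimize $c_{\mathbf H}$. Only discordant pairs contribute to $c_{\mathbf H}(\sigma)-c_{\mathbf H}(\tau)$, and replacing $\mathbf H$ by $\mathbb E\mathbf X$ changes each contribution by at most $2E_k$. On the event (4), therefore,
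$$c_{\mathbf H}(\sigma)-c_{\mathbf H}(\tau)\le c_{\mathbf X}(\sigma)-c_{\mathbf X}(\tau)+2E_kK(\sigma,\tau)+2\eta N .$$
Averaging over $\sigma\sim\mu$ bounds the expected regret by $E_k+2\eta+o(1)$. The two consequences follow from Theorem 4(a), applied with $k$ and with $k+1$. ∎

### Proof of Theorem 6

Choose $\eta>0$ with $2(E_k+\eta)<\epsilon$. By (3) with $M=n$ and a union bound, with probability $1-o(1)$ we have $|d_i(\mathbf X)-d_i(\mathbf H)|\le(E_k+\eta)n$ for all $i$. This gives the required order. The lower bound is Theorem 4(b). ∎

### Proof of Lemma 7

**(a)** We may assume $\|x\|_1=2$. Put $r=xQ$, $U=\{i:x_i>0\}$, $V=\{i:x_i<0\}$ and $s_i=\operatorname{sgn}x_i$. Every term of $-xQs=\sum_{i,j}x_ip_{ij}(s_i-s_j)$ is nonnegative. Keeping only the terms between $U$ and $V$ gives
$$\|r\|_1\ge2\sum_{i\in U,\,j\in V}(x_ip_{ij}+|x_j|p_{ji})\ge2\sum_{i\in U,\,j\in V}\min(x_i,|x_j|).$$

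For $i\in U$ we have $x_id_i=\sum_jx_jp_{ji}-r_i\le1-x_i+|r_i|$. So $|x_i|\le(1+|r_i|)/\ell$, and the same holds on $V$ by symmetry.

Let $y_i=\min(|x_i|,1/\ell)$. Then $y_i\ge|x_i|-|r_i|/\ell$ and $\min(|x_i|,|x_j|)\ge\ell y_iy_j$. The sums $y(U)$ and $y(V)$ lie in $[0,1]$, so
$$\|r\|_1\ge2\ell\,y(U)y(V)\ge2\ell\big(y(U)+y(V)-1\big)\ge2\ell-2\|r\|_1 .$$
Thus $\|r\|_1\ge2\ell/3=\ell\|x\|_1/3$.

**(b)** Stationarity gives $\pi_iD_i=1-\sum_j\pi_jp_{ij}$, which lies between $1-\pi_{\max}d_i$ and $1$. The upper bounds follow. Taking $i$ with $D_i=\ell$ gives $\pi_{\max}(2\ell-1)\ge1$.

**(c)** By (a), the map $x\mapsto xQ$ is a bijection on vectors with sum zero. So $Q$ has rank $n-1$, its column space is $\{f:\pi f=0\}$, and a solution $g$ exists.

Given $i$ and $j$, choose $x$ with sum zero and $xQ=\mathbf e_i-\mathbf e_j$. Then $|g_i-g_j|=|xQg|=|xf|\le\|x\|_1/2\le3/\ell$. Adding a constant to $g$ puts it in the required range.

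**(d)** Define $f^i\in[0,1]^n$ by
$$f^i_i=1,\qquad f^i_j=p_{ji}\quad(j\ne i).\tag{5}$$
With $z=x-\pi$ and $r=xQ=zQ$, we have $D_iz_i=zf^i-r_i$. By (a) and $\ell\le n$,
$$\ell|z_i|\le\tfrac12\|z\|_1+|r_i|\le\Big(\frac{3n}{2\ell}+1\Big)\|r\|_\infty\le\frac{3n}{\ell}\|r\|_\infty .\qquad∎$$

### Proof of Theorem 8

Write $Q=Q(\mathbf H)$, $\ell=\ell(\mathbf H)$ and $\eta=\alpha/(8T)$. Since $T\le50/(\alpha^2\epsilon)$, we have $\eta\ge E_k$. Let $\xi^t=v^t(Q(\mathbf X^t)-Q)$, so that
$$\xi^t_i=\sum_jv^t_j(x^t_{ji}-h_{ji})-\sum_jv^t_i(x^t_{ij}-h_{ij}).$$

The vector $v^t$ is independent of $\mathbf X^t$. Given $v^t$, each of the two sums has mean at most $\eta n\|v^t\|_\infty$ in absolute value. Divide them by $\|v^t\|_\infty$ and apply (3). With probability $1-o(1)$,
$$\|\xi^t\|_\infty\le4\eta n\|v^t\|_\infty\qquad\text{for all }t<T.$$

The matrix $\Lambda=I+Q/n$ is stochastic. If $y$ is a probability vector with entries at most $1/\ell$, then
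$$(y\Lambda)_i\le y_i\Big(1-\frac{1+d_i(\mathbf H)}n\Big)+\frac1n\le\frac1\ell .$$
Hence $\|v^0\Lambda^t\|_\infty\le1/\ell$ for all $t$. Equivalently, the column sums of $\Lambda^t$ are at most $n/\ell\le1/\alpha$. From $v^t=v^0\Lambda^t+\frac1n\sum_{s<t}\xi^s\Lambda^{t-1-s}$, induction gives
$$\|v^t\|_\infty\le\frac1\ell+\frac{4\eta T}\alpha\cdot\frac2\ell=\frac2\ell\qquad(t\le T).$$

Summing the recursion yields $\bar vQ=\frac nT(v^T-v^0)-\frac1T\sum_{t<T}\xi^t$. Therefore
$$\|\bar vQ\|_\infty\le\frac3{\alpha T}+\frac{8\eta}\alpha\le\frac4{\alpha T}.$$
The entries of $\bar v$ add up to 1. By Lemma 7(d) and (b),
$$\|\bar v-\pi\|_\infty\le\frac{12}{\alpha^2T\ell}\le\frac{24\,\pi_{\max}}{\alpha^2T}<\frac\epsilon2\,\pi_{\max}.\qquad∎$$

## Appendix C. Proofs for Section 7

We use the notation of Lemma 7. Call a nonnegative random variable $X$ *$(p,\lambda)$-sub-Poisson* if
$$\mathbb Ee^{tX}\le\exp\big(\lambda p(e^{t/\lambda}-1)\big)\qquad\text{for }|t|\le\lambda .$$

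**Proposition 12.** *Let $\mathbf X$ be a nonnegative random matrix with zero diagonal. Suppose the pairs $(x_{ij},x_{ji})$, $i<j$, are independent, and each $x_{ij}$ is $(p_{ij},\lambda)$-sub-Poisson. Let $0<\beta\le1/200$ and $L=\beta^2\lambda\ell$. With probability at least $1-6n^3e^{-L}$, every stationary vector $\widehat\pi$ of $\mathbf X$ satisfies $|\widehat\pi_i-\pi_i|\le200\beta/D_i$ for all $i$.*

*Proof.* Write $\widehat Q=Q(\mathbf X)$ and $\widehat d_i=d_i(\mathbf X)$.

Let $S$ be a sum along one row or column of $\mathbf X$ with fixed weights in $[0,B/\ell]$, and let $\bar S$ be the same sum for $\mathbf P$. For $t=\pm\beta\lambda\ell/B$, the inequality $e^u-1-u\le u^2$ on $[-1,1]$ gives $\mathbb Ee^{t(S-\bar S)}\le e^{|t|\beta\bar S}$. Hence
$$\Pr\big[|S-\bar S|>\beta(\bar S+B)\big]\le2e^{-L}.\tag{6}$$

**Step 1: Degrees.** By (6) with $B=\ell$, except with probability $2ne^{-L}$,
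$$|\widehat d_i-d_i|\le2\beta D_i\qquad\text{for all }i.\tag{7}$$
In particular, $1+\widehat d_i\ge\ell/2$.

**Step 2: Fixed test functions.** We use a logarithmic test function, in the manner of Donsker & Varadhan (1975). For $f\in[0,1]^n$, take $g$ from Lemma 7(c) and put $\phi=1+\beta\ell g\in[1,1+3\beta]^n$. The entries of row $j$ are independent, so
$$\mathbb E\exp\big(\lambda(\widehat Q\ln\phi)_j\big)\le\exp\Big(\lambda\sum_vp_{jv}\Big(\frac{\phi_v}{\phi_j}-1\Big)\Big)=\exp\Big(\lambda\frac{(Q\phi)_j}{\phi_j}\Big).$$
By Markov's inequality, except with probability $ne^{-L}$, every $j$ satisfies
$$(\widehat Q\ln\phi)_j\le\beta\ell\,\frac{\pi f-f_j}{\phi_j}+\beta^2\ell\le\beta\ell\,(\pi f-f_j+4\beta).$$
Averaging with respect to $\widehat\pi$ makes the left side zero, so $\widehat\pi f\le\pi f+4\beta$.

Apply this to the functions $f^i$ of (5) and to $1-f^i$, and note that $\pi f^i=\pi_iD_i$. Except with probability $2n^2e^{-L}$,
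$$|\widehat\pi f^i-\pi_iD_i|\le4\beta\qquad\text{for all }i.\tag{8}$$

**Step 3: Leaving one item out.** Let $\mathbf X^{(i)}$ be $\mathbf X$ with row and column $i$ deleted, and define
$$Q^{(i)}=Q(\mathbf X^{(i)}),\qquad G^{i,s}=(sI-Q^{(i)})^{-1},\qquad \zeta^i=(x_{ji})_{j\ne i},\qquad\bar\zeta^i=(p_{ji})_{j\ne i}.$$
The matrix $G^{i,s}$ is nonnegative, has row sums $1/s$, and is independent of $\zeta^i$.

Let $s$ range over $16,32,\dots,s_0$, where $s_0$ is the first of these numbers that is at least $\ell$. There are at most $n$ such values. Apply (6) with $B=8$, conditionally on $\mathbf X^{(i)}$. Except with probability $2n^3e^{-L}$, for all $i$ and $s$,
$$\max_{j,v}G^{i,s}_{jv}\le8/\ell\quad\Longrightarrow\quad\|G^{i,s}(\zeta^i-\bar\zeta^i)\|_\infty\le9\beta.\tag{9}$$

From now on assume (7)–(9). The total failure probability is at most $6n^3e^{-L}$, and the rest of the argument is deterministic.

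**Step 4: Doubling the horizon.** We claim that the premise of (9) holds for all $i$ at $s=16$. It holds at $s_0$, because the entries are at most $1/s_0$. It remains to pass from $s$ to $s/2$ when $s\ge32$.

Consider the continuous-time chain with generator $\widehat Q$, and let $\tau_i$ be its hitting time of $i$. Put
$$G^s=(sI-\widehat Q)^{-1},\qquad F^{i,s}=(sI-Q^{(i)}+\operatorname{diag}\zeta^i)^{-1},\qquad U^{i,s}_j=\mathbb E_je^{-s\tau_i}\quad(j\ne i).$$
The entries of $G^s$ are expected discounted occupation times. Those of $F^{i,s}$ count only the time before $\tau_i$, so $0\le F^{i,s}_{jv}\le G^s_{jv}$. First-step analysis and the resolvent identity give
$$U^{i,s}=F^{i,s}\zeta^i,\qquad G^{i,s}=F^{i,s}+F^{i,s}\operatorname{diag}(\zeta^i)\,G^{i,s}.\tag{10}$$

Suppose the premise of (9) holds at $s$ for all $i$. By (10) and (9),
$$U^{i,s}_j\le(G^{i,s}\zeta^i)_j\le1/s+9\beta\le1/4 .$$
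With $s'=s/2$, Jensen's inequality gives $U^{i,s'}_j\le(U^{i,s}_j)^{1/2}\le\frac12$ for all $i\ne j$.

By the strong Markov property, $G^{s'}_{vj}=U^{j,s'}_vG^{s'}_{jj}\le\frac12G^{s'}_{jj}$ for $v\ne j$. Hence
$$(s'+\widehat d_j)G^{s'}_{jj}=1+\sum_vx_{jv}G^{s'}_{vj}\le1+\tfrac12\widehat d_jG^{s'}_{jj}.$$
It follows that $G^{s'}_{jj}\le2/(1+\widehat d_j)\le4/\ell$. So all entries of $G^{s'}$, and thus of $F^{i,s'}$, are at most $4/\ell$.

The row sums of $F^{i,s'}\operatorname{diag}(\zeta^i)$ are the numbers $U^{i,s'}_j\le\frac12$. By (10), $\max G^{i,s'}\le4/\ell+\frac12\max G^{i,s'}$. This is the premise of (9) at $s'$, and the claim follows.

**Step 5: The balance equation at $i$.** Put $z=G^{i,16}(\zeta^i-\bar\zeta^i)$, so that $\|z\|_\infty\le9\beta$. Let $y$ be $\widehat\pi$ with coordinate $i$ removed. Stationarity at $i$ says that $a:=\widehat\pi_i\widehat d_i=y\zeta^i$.

Stationarity at $j\ne i$ says that $(yQ^{(i)})_j=y_jx_{ji}-\widehat\pi_ix_{ij}$. Hence $\|yQ^{(i)}\|_1\le2a$, and
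$$|a-y\bar\zeta^i|=|y(16I-Q^{(i)})z|\le9\beta(16+2a).$$
Since $y\bar\zeta^i\le1$ and $\beta\le1/200$, this forces $a\le2$. So $|a-y\bar\zeta^i|\le180\beta$.

Now $\widehat\pi f^i=\widehat\pi_i+y\bar\zeta^i$, and (8) gives
$$|\widehat\pi_i(1+\widehat d_i)-\pi_iD_i|\le184\beta .$$
In particular, $\widehat\pi_i(1+\widehat d_i)\le2$. By (7), $\widehat\pi_iD_i\le3$ and $\widehat\pi_i|\widehat d_i-d_i|\le6\beta$. Therefore $D_i|\widehat\pi_i-\pi_i|\le190\beta$. ∎

### Proof of Theorem 10

Take $\beta=\epsilon/200$. We use three elementary facts.

- The sub-Poisson property survives a decrease of $\lambda$, since $\lambda(e^{t/\lambda}-1)$ is nonincreasing in $\lambda$.
- By convexity, a variable in $[0,1/\lambda]$ with mean $p$ is $(p,\lambda)$-sub-Poisson.
- The average of $M\ge\lambda$ independent Bernoulli($p$) variables is $(p,\lambda)$-sub-Poisson.

**Dense case: $\rho\ge8\ln(n^2/\delta)$.** By a Chernoff bound, except with probability $\delta/2$ every pair is sampled at least $\rho/2$ times. Condition on the counts and apply Proposition 12 to $\widehat{\mathbf P}$ with $\lambda=\rho/2$. Its failure probability is at most $\delta/2$ when $C$ is large.

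**Sparse case: $\rho<8\ln(n^2/\delta)$.** First let the sample size be $\mathrm{Poisson}(m)$, so that the counts are independent $\mathrm{Poisson}(\rho)$ variables. Put $q=1-e^{-\rho}$ and $\mathbf X=\widehat{\mathbf P}/q$. This matrix has the same stationary vectors as $\widehat{\mathbf P}$.

We check that $x_{ij}$ is $(p_{ij},\rho/864)$-sub-Poisson. For $\rho\le1$ this follows from $0\le x_{ij}\le1/q$ and $q\ge\rho/2$.

For $\rho>1$ we have $q\ge\frac12$. Let $M$ be the count of the pair, drop the indices, and write $x-p=Z_1+Z_2$, where
$$Z_1=\mathbf 1(M>0)\,\frac{\widehat p-p}q,\qquad Z_2=p\Big(\frac{\mathbf 1(M>0)}q-1\Big).$$
A centred variable with $|Z|\le2$ satisfies $\mathbb Ee^{tZ}\le1+t^2e^{2|t|}\mathbb EZ^2$. Let $|t|\le\rho/32$, so that $e^{2|t|-\rho/8}\le16/\rho$.

Since $\mathbb EZ_2^2\le2pe^{-\rho}$, we get $\mathbb Ee^{tZ_2}\le1+32pt^2/\rho$.

Given $M$, the variable $Z_1$ is centred and has second moment at most $4p$. If $M\ge\rho/2$, the third fact bounds its conditional moment generating function by $e^{8pt^2/\rho}$. As $\Pr[M<\rho/2]\le e^{-\rho/8}$,
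$$\mathbb Ee^{tZ_1}\le e^{8pt^2/\rho}+64pt^2/\rho\le e^{72pt^2/\rho}.$$

By Cauchy–Schwarz, $\mathbb Ee^{t(x-p)}\le e^{288pt^2/\rho}$ for $|t|\le\rho/64$. The sub-Poisson property with $\lambda=\rho/864$ follows, because $e^u-1-u\ge u^2/3$ on $[-1,1]$.

Finally, $\Pr[\mathrm{Poisson}(m)=m]\ge1/(e\sqrt m)$. With exactly $m$ comparisons, the failure probability is therefore at most
$$6e\sqrt m\,n^3\exp(-\beta^2\rho\ell/864).$$
In this case $m\le4n^2\ln(n^2/\delta)$, so the bound is at most $\delta$ for a large absolute constant $C$. The second inequality in the theorem is Lemma 7(b). ∎

### Proof of Theorem 11

Let $r=\lceil5\ell_0\rceil$, so that $5\le r\le\min(n,6\ell_0)$. Let $\Delta=-\ln(1-\epsilon)\le2\epsilon$. Consider the BTL matrix $p_{ij}=w_j/(w_i+w_j)$ with
$$w_1=e^\Delta,\qquad w_2=\dots=w_r=1,\qquad w_j=1/n\quad(j>r),$$
and a second matrix in which $w_2$ is raised to $e^{2\Delta}\le4$.

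In both matrices $\pi\propto w$ and $\ell\ge1+(r-1)/5\ge\ell_0$. Their winners are items 1 and 2 respectively, each with relative gap $\epsilon$.

Only pairs containing item 2 differ, and their log-odds differ by $2\Delta$. The Kullback–Leibler divergence for one such comparison is at most $2\Delta^2$ times the largest Bernoulli variance between the two parameters. This is at most $\Delta^2/2$ for an opponent among the first $r$ items, and at most $2\Delta^2/n$ otherwise. The divergence between the two samples is thus
$$\mathrm{KL}\le\rho\Delta^2(r/2+2)\le\rho r\Delta^2\le24\rho\ell_0\epsilon^2 .$$
By the Bretagnolle–Huber inequality, the two error probabilities add up to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\ln\frac1{4\delta}$, which gives the stated bound. ∎
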